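# An Exponential Lower Bound for Learning Deterministic Context-Free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular languages and simple deterministic languages can both be learned in polynomial time from membership queries and equivalence queries that conjecture context-free grammars. We prove, with no complexity-theoretic or cryptographic assumption, that deterministic context-free languages cannot. Learning fails already for the intersection of one fixed simple deterministic language with the language of an unknown $n$-state deterministic finite automaton. Any learner must ask more than $2^{n^{1/30}}$ queries or produce a grammar larger than that. The learner may use randomness, unlimited computation and arbitrary context-free grammars, and the teacher returns shortest counterexamples. For real-time deterministic push-down automata, the bound persists when the teacher also compares derivatives of the target. Nonterminal membership queries, in contrast, make these languages learnable in polynomial time.

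**Keywords.** Language learning, Query complexity, Deterministic push-down automata, Extended equivalence queries, Lower bounds.

## 1. Introduction

We ask whether the languages of deterministic push-down automata (DPDAs) can be learned efficiently by a learner who asks membership queries and conjectures context-free grammars.

Angluin (1987b) learns regular languages from membership and equivalence queries. She also learns $k$-bounded context-free grammars, provided that the teacher will say which strings each nonterminal derives (Angluin, 1987a). Ishizaka (1990) removes this provision for simple deterministic languages, the languages of real-time one-state DPDAs. His learner invents its own nonterminals and recovers their meanings from ordinary membership queries. Its conjectures need not be deterministic, and he calls such conjectures *extended equivalence queries*. He closes by asking for more general ways of introducing nonterminals, and by asking how the efficiency of learning depends on the power of the teacher.

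Deterministic context-free languages are the natural next class. They have the unique parses on which Ishizaka's method relies, and they include the languages of LR parsers. Further positive results exist for subclasses. Tajima, Tomita and Wakatsuki (2000) learn simple deterministic grammars with the help of a representative sample. Mathew, Penelle and Sreejith (2025) learn deterministic one-counter automata when counterexamples are shortest. The classical negative results do not decide the question. Those of Angluin (1990) exclude membership queries. Those of Angluin and Kharitonov (1995) allow them, but they rest on cryptographic assumptions and concern devices such as general grammars, nondeterministic automata and two-way automata.

We show that Ishizaka's theorem does not extend to deterministic languages, and that the failure is exponential and unconditional. Each hard target is the intersection of the marked palindromes, a simple deterministic language with three nonterminals, and the language of a small deterministic finite automaton. Thus a single intersection of the two classes learned by Angluin and Ishizaka destroys learnability. The targets have small linear grammars, to which the algorithm of Angluin (1987a) applies. Hence nonterminal membership queries cannot be eliminated in general, even for deterministic languages.

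Yokomori (1988) learns simple deterministic languages from a stronger teacher, who decides whether two derivatives of the target are equal. Section 4 shows that such queries do not remove the lower bound.

The proof exhibits a language that has no small grammar, yet agrees on each given string with almost every target in a certain family. This form of argument comes from the approximate fingerprints of Angluin (1990) and the certificates of Hegedűs (1995) and Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins (1996). Our contribution is to construct such a language for deterministic targets.

## 2. Preliminaries

We use the terminology of Ishizaka (1990) where it applies.

### 2.1. Grammars and automata

We write $[k]=\{1,\dots,k\}$. The reversal of a string $x$ is $x^R$, the empty string is $\epsilon$, and $\triangle$ denotes symmetric difference. The *derivative* of a language $L$ by a pair of strings $(u,w)$ is
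$$\bar uL\bar w=\{x\mid uxw\in L\}.$$

The *size* $|G|$ of a context-free grammar (CFG) $G$ is the total number of its nonterminals, terminals and productions, plus the total length of its right-hand sides. A grammar is *linear* if each right-hand side has at most one nonterminal.

DFA and NFA stand for deterministic and nondeterministic finite automaton. An NFA may have $\epsilon$-moves. A DPDA is *real-time* if it has none. Its size is the number of its states and stack symbols plus the total length of its transitions.

### 2.2. Marked palindromes

Let $\Sigma=\{0,1,\#\}$. For $F\subseteq\{0,1\}^*$, put
$$\mathrm{Pal}(F)=\{r\#r^R\mid r\in F\},\qquad \mathrm{PAL}=\mathrm{Pal}(\{0,1\}^*).$$
The language PAL is simple deterministic, with productions
$$S\to 0SA,\quad S\to 1SB,\quad S\to\#,\quad A\to0,\quad B\to1.$$

PROPOSITION 1. Let $\mathcal A$ be a DFA over $\Sigma$ with $n$ states. Then $\mathrm{PAL}\cap L(\mathcal A)$ is accepted by empty store by a real-time DPDA of size $O(n)$. It is also generated by an unambiguous linear grammar of size $O(n^2)$.

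*Proof.* The DPDA keeps the state of $\mathcal A$ and remembers whether it has read $\#$. Before $\#$ it pushes each bit, except that the first bit is marked and replaces the initial stack symbol. After $\#$ it pops one symbol per input bit and blocks on a mismatch. It pops the marked symbol only if $\mathcal A$ thereby enters a final state. The input $\#$ needs at most one further transition.

Let $\delta$ be the transition function of $\mathcal A$, and let $q_0$ be its initial state. For all states $p,q$ and bits $a$, take the productions
$$[p,\delta(p,\#)]\to\#,\qquad [p,\delta(q,a)]\to a\,[\delta(p,a),q]\,a .$$
By induction on length, $[p,q]$ derives exactly the members of PAL that lead $\mathcal A$ from $p$ to $q$, each in one way. Give a new start symbol the right-hand sides of all $[q_0,q]$ with $q$ final. ∎

On palindromes, a grammar is little more succinct than a finite automaton reading the first half. The next proposition is a quantitative form of a known structural fact (see Horváth, Karhumäki & Kleijn, 1987).

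PROPOSITION 2. Let $F\subseteq\{0,1\}^\ell$ be non-empty, and let $G$ be a CFG with $L(G)\cap\Sigma^{2\ell+1}=\mathrm{Pal}(F)$. Then $F$ is accepted by an NFA with at most $|G|^3(2\ell+2)^4$ states.

*Proof.* Delete the productions containing terminals outside $\Sigma$. Introduce a nonterminal for each terminal, split long right-hand sides, and then eliminate empty and unit productions. The result is in Chomsky normal form, has at most $|G|$ nonterminals, and generates the same non-empty strings over $\Sigma$. Let $S$ be its start symbol.

Call $(A,i,j)$ an *item* if, in some derivation tree of a member of $\mathrm{Pal}(F)$, a node labeled $A$ covers positions $i+1,\dots,j$. The item is *central* if $i\le\ell<j$, so that it covers the marker.

If the item $(A,i,j)$ is not central, then $A$ derives only one string of length $j-i$. Otherwise, substituting two such strings into the same tree would give two members of $\mathrm{Pal}(F)$ that differ on only one side of the marker. Denote the unique string by $y(A,i,j)$.

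We first build an automaton whose transitions carry strings. Its states are the central items. The initial state is $(S,0,2\ell+1)$, and the final states are the items $(A,\ell,\ell+1)$. Consider a production $A\to BC$, a central item $(A,i,j)$, and items $(B,i,p)$ and $(C,p,j)$.

- If $p\le\ell$, add a transition from $(A,i,j)$ to $(C,p,j)$ labeled $y(B,i,p)$.
- If $p>\ell$, add a transition from $(A,i,j)$ to $(B,i,p)$ labeled $\epsilon$.

In a derivation tree of $r\#r^R$, the path from the root to the marker gives an accepting path labeled $r$. Conversely, an accepting path can be completed to a derivation tree by attaching subtrees for its non-central items. The frontier lies in $L(G)\cap\Sigma^{2\ell+1}$, and its first $\ell$ symbols form the label of the path. The automaton therefore accepts $F$.

It has at most $|G|(2\ell+2)^2$ states and at most $|G|^3(2\ell+2)^3$ transitions. Spelling out each label with at most $\ell$ new states gives the stated bound. ∎

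### 2.3. Types of queries

Let $L$ be the target. In a *membership query*, the learner presents a string and is told whether it belongs to $L$. In an *extended equivalence query*, it presents a CFG $G$. The teacher either confirms that $L(G)=L$ or returns a *counterexample* from $L(G)\triangle L$. Ishizaka's conjectures are in 2-standard form. We allow all CFGs, which only strengthens a lower bound. Since push-down automata translate into CFGs of polynomial size, learners that conjecture DPDAs are covered as well.

A learner is *$M$-bounded* if, on every run, it asks at most $M$ queries, then outputs a grammar, and neither conjectures nor outputs a grammar of size greater than $M$. It may be randomized, and its computation between queries is unrestricted.

When we speak of running time, we use Ishizaka's convention. The time spent up to any moment must be bounded in terms of the size of the target and the length of the longest counterexample received before that moment.¹

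## 3. The lower bound

Our main result is the following.

THEOREM 3. Let $n$ be sufficiently large, and let $M=2^{n^{1/30}}$. For every $M$-bounded learner using membership and extended equivalence queries, there are a DFA $\mathcal A$ with at most $n$ states and a teacher for $\mathrm{PAL}\cap L(\mathcal A)$ such that:

1. the teacher always returns a counterexample of minimum length;
2. with probability at least $1-1/M$, every conjecture is refuted by a counterexample of length at most $n$, and the output grammar is incorrect.

COROLLARY 4. Deterministic context-free languages are not learnable in polynomial time from membership and extended equivalence queries. More precisely, let $s$ be the size of a real-time DPDA for the target, and let $\lambda$ be the length of the longest counterexample received so far. For $\gamma<1/30$, no algorithm learns every such target with probability at least $1/2$ in time $2^{O((s+\lambda)^\gamma)}$.

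### 3.1. An outline of the construction

We view a long binary string as the record of a contest with many rounds. There are polynomially many contestants, called *keys*, and each round has at most one winner. A small finite automaton can check whether a given key wins a round, reading the round in either direction. A *champion* is a key that wins at least three quarters of the rounds. Let $F$ be the set of records without a champion. The teacher will answer as though the target were $\mathrm{Pal}(F)$, which we call the *decoy*.

The decoy has no small grammar. By Proposition 2, it suffices to show that $F$ has no small NFA. Such an automaton has to exclude every key, and we show that it can exclude only a quarter of them in each round.

A small DPDA can nevertheless imitate the decoy. While pushing the record, it tests one secretly chosen key in each round and holds a vote among the keys that pass. While popping, it checks exactly whether the elected key is a champion. For any fixed record, almost every secret choice elects the champion if there is one. The learner is therefore unlikely to meet a string on which the target and the decoy differ.

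### 3.2. Keys and rounds

Fix a large integer $h$, and put
$$b=2^h,\qquad K=b^3,\qquad c=\left\lfloor \frac{b}{48h}\right\rfloor .$$
Let $\mathbb F$ be the field with $K$ elements, listed as $s_{p,i}$ for $p\in[b^2]$ and $i\in[b]$.

A *key* is a pair $v=(\alpha,\beta)\in\mathbb F^2$ with $\alpha\ne0$. Let $V$ be the set of keys, and let $m=|V|=K(K-1)$. Give the keys distinct binary names $v_1\cdots v_{6h}$. Each key defines a bijection from $[b^2]\times[b]$ to $\mathbb F$ by
$$u_v(p,i)=\alpha s_{p,i}+\beta .$$
For a uniformly random key, $\beta$ is uniform on $\mathbb F$. Moreover, for $i\ne i'$, the pair $(u_v(p,i),u_v(p,i'))$ is uniform on the ordered pairs of distinct elements, because exactly one key produces each such pair. This is the usual property of affine hash functions (Carter & Wegman, 1979).

A *block* is a string $xy$ with $x,y\in\{0,1\}^K$. We index the coordinates of $x$ and $y$ by $\mathbb F$. The *difference set* of the block is $\{u\in\mathbb F\mid x_u\ne y_u\}$. Longer strings are assembled as follows.

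- A *segment* consists of $2b+1$ blocks, numbered $-b,\dots,b$.
- A *stage* consists of $b^2$ segments.
- A *round* consists of $6h$ stages.
- A *record* consists of $N=8mb$ rounds.

Thus the records are all the binary strings of length
$$\ell=2K\cdot(2b+1)\cdot b^2\cdot 6h\cdot N=O(hb^{13}).$$

Consider one stage, and let $D_{p,i}$ be the difference set of block $i$ in segment $p$. We define two tests for a key $v=(\alpha,\beta)$.

**Test 0.** For every $p\in[b^2]$, we have $\beta\in D_{p,0}$, and $\beta\notin D_{p,i}$ for all $i\ne0$.

**Test 1.** For every $p\in[b^2]$, there is an *exception* $e\in[b]$ such that
$$u_v(p,e)\notin D_{p,-e}\cup D_{p,0}\cup D_{p,e}$$
and
$$u_v(p,i)\in D_{p,-i}\cap D_{p,i}\qquad\text{for all } i\in[b]\setminus\{e\}.$$

For example, let $b=2$ and $e=2$, and write $u_i$ for $u_v(p,i)$. The table shows which coordinate each test examines in segment $p$, and whether the two halves of the block must agree there.

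| Block | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| Test 0 | $\beta$: agree | $\beta$: agree | $\beta$: differ | $\beta$: agree | $\beta$: agree |
| Test 1 | $u_2$: agree | $u_1$: differ | $u_2$: agree | $u_1$: differ | $u_2$: agree |

A key $v$ *wins* a round if it passes Test $v_j$ in stage $j$ for every $j\in[6h]$. It is a *champion* of a record if it wins at least $3N/4$ rounds. Define
$$F=\{r\in\{0,1\}^\ell\mid r\text{ has no champion}\},\qquad L_*=\mathrm{Pal}(F).$$

LEMMA 5. No round is won by two different keys.

*Proof.* Suppose that $v\ne v'$ both win. Their names differ, so we may assume that $v_j=0$ and $v'_j=1$ for some $j$. Consider stage $j$, and write $v=(\alpha,\beta)$. Since $u_{v'}$ is a bijection, $\beta=u_{v'}(p,i)$ for some $p$ and $i$.

If $i$ is the exception of $v'$ in segment $p$, then $\beta\notin D_{p,0}$. Otherwise $\beta\in D_{p,i}$. In both cases $v$ fails Test 0. ∎

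LEMMA 6. Given a key $v$ and the current input position, a deterministic procedure with $4(b+1)$ memory states can decide in one pass whether $v$ wins a round. The pass may run in either direction.

*Proof.* In each block the procedure examines one coordinate $u$. It stores whichever of $x_u,y_u$ comes first and compares it with the other. It also keeps a failure flag. This suffices for Test 0.

For Test 1, it keeps in addition an index $e\in\{0,\dots,b\}$, reset to $0$ at the start of each segment. In a block numbered $\pm i$ with $i\in[b]$, it examines $u_v(p,i)$. Exactly one of the first $b$ blocks read must show agreement, and the corresponding $i$ is stored in $e$. In block $0$, the procedure requires agreement at $u_v(p,e)$. In the last $b$ blocks, it requires agreement exactly when $i=e$. The test is symmetric under $i\mapsto -i$, so the direction of reading is immaterial. ∎

### 3.3. The decoy has no small grammar

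The records outside $F$ are accepted by a small unambiguous automaton, which guesses the champion. What we need is therefore a lower bound for complementing such an automaton. Raskin (2018) proves a superpolynomial bound of this kind, and Göös, Kiefer and Yuan (2022) prove a quasi-polynomial one. The use of two incompatible conditions, each hard to refute, is suggested by Balodis, Ben-David, Göös, Jain and Kothari (2021). We give a direct proof for our language, which cuts a computation at all blocks simultaneously.

Let $X\subseteq\{0,1\}^K$ be non-empty. A coordinate is *frozen* in $X$ if all members of $X$ have the same bit there. Call $X$ *loose* if it has at most $c$ frozen coordinates.

LEMMA 7. Suppose that a loose set is assigned to each block position of a round. Call a key *feasible* if it wins some round in which every block $xy$ has both $x$ and $y$ in the set assigned to its position. Then at least $3m/4$ keys are feasible.

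*Proof.* Once a key and its exceptions are chosen, the tests impose exactly one condition on each block. A condition $x_u=y_u$ can always be met by taking $x=y$. A condition $x_u\ne y_u$ can be met whenever $u$ is not frozen. The choices for different blocks are independent.

Fix a stage, and let $C_{p,i}$ be the set of frozen coordinates at block $i$ of segment $p$. Choose $v=(\alpha,\beta)$ uniformly at random.

Test 0 can be met unless $\beta\in\bigcup_p C_{p,0}$. This event has probability at most $b^2c/K=c/b$.

For Test 1, call $(p,i)$ *blocked* if $u_v(p,i)\in C_{p,-i}\cup C_{p,i}$. If each segment has at most one blocked index, then the test can be met: take that index as the exception, or any index if none is blocked. Two given indices of a segment are both blocked with probability at most $(2c)^2/(K(K-1))$. Hence the probability that Test 1 cannot be met is at most
$$b^2\binom b2\frac{4c^2}{K(K-1)}=\frac{2c^2}{b^2+b+1}\le\frac cb .$$

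Summing over both tests and all $6h$ stages, we find that $v$ is infeasible with probability at most $12hc/b\le1/4$. ∎

LEMMA 8. Every NFA accepting $F$ has more than $2^{c/3}$ states.

*Proof.* Suppose that an NFA with at most $2^{c/3}$ states accepts $F$. For states $q,q',q''$, let $X(q,q',q'')$ be the set of $x\in\{0,1\}^K$ that label both a path from $q$ to $q'$ and a path from $q'$ to $q''$.

There are at most $2^c$ such sets. A non-empty set that is not loose has at most $2^{K-c-1}$ members. These sets together therefore cover at most half of $\{0,1\}^K$. Choose $z$ outside their union. Then every set $X(q,q',q'')$ containing $z$ is loose.

Let $T$ be the number of blocks in a record, and consider the record $(zz)^T$. All its difference sets are empty, so no key passes either test. It belongs to $F$ and has an accepting path
$$q_0\xrightarrow{z}q'_1\xrightarrow{z}q_1\xrightarrow{z}q'_2\xrightarrow{z}q_2\ \cdots\ \xrightarrow{z}q'_T\xrightarrow{z}q_T .$$
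Put $X_t=X(q_{t-1},q'_t,q_t)$. Each $X_t$ is loose. Using the same intermediate states, the NFA accepts every record
$$x_1y_1\,x_2y_2\cdots x_Ty_T\qquad\text{with }x_t,y_t\in X_t .$$

By Lemma 7, at least three quarters of the keys are feasible in each round. By averaging, some key $v$ is feasible in at least $3N/4$ rounds. Fill those rounds so that $v$ wins them, and fill all other blocks with $zz$. The NFA accepts the resulting record, although $v$ is its champion. This is a contradiction. ∎

LEMMA 13 below will use only the following consequence, as will the proof of Theorem 3.

LEMMA 9. For sufficiently large $h$, every CFG $G$ with $|G|\le2^{c/10}$ disagrees with $L_*$ on some string in $\Sigma^{2\ell+1}$.

*Proof.* Otherwise, Proposition 2 and Lemma 8 give $2^{3c/10}(2\ell+2)^4>2^{c/3}$. That is, $(2\ell+2)^4>2^{c/30}$. This fails for large $h$, since $\log\ell=O(h)$ and $c=\lfloor 2^h/(48h)\rfloor$. ∎

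### 3.4. The target automata

For each sequence $\theta=(\theta_1,\dots,\theta_N)\in V^N$, we define a DFA $\mathcal A_\theta$. The sequence is built into its transitions. Its first loop runs the majority vote algorithm of Boyer and Moore (1991).

**The Automaton $\mathcal A_\theta$**

```
Given: A string r#r' with r, r' binary of length ℓ.
       All other strings are rejected.
Procedure:

  candidate := θ_1.  count := 0.

  for each round t = 1, ..., N of r do
    if θ_t wins round t, then            (a vote for θ_t)
      if count = 0, then candidate := θ_t and count := 1,
      else if candidate = θ_t, then count := count + 1,
      else count := count - 1.

  Read #.  count := 0.

  Read r' as the reversal of a record.
  for each round of that record do
    if candidate wins the round, then count := count + 1.

  Accept if and only if count < 3N/4.
```

Let $L_\theta=\mathrm{PAL}\cap L(\mathcal A_\theta)$. Like $L_*$, it contains only strings of length $2\ell+1$.

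LEMMA 10. The automaton $\mathcal A_\theta$ has $O(hb^{27})$ states.

*Proof.* Apart from one rejecting state, a state consists of the input position, the candidate, the counter and the memory of Lemma 6. In the first loop, the key under test is determined by the position. In the second, it is the candidate. The number of states is thus at most
$$(2\ell+2)\cdot m\cdot(N+1)\cdot4(b+1)+1=O(hb^{13}\cdot b^6\cdot b^7\cdot b).\qquad∎$$

LEMMA 11. Let $\theta$ be uniform on $V^N$. For every fixed string $w$,
$$\Pr[\,w\in L_\theta\triangle L_*\,]\le \exp(-b).$$

*Proof.* Both languages exclude $w$ unless $w=r\#r^R$ for a record $r$. On such a string, the second loop counts exactly the rounds of $r$ won by the candidate. If $r$ has no champion, then $w$ belongs to both languages for every $\theta$.

Suppose that $r$ has a champion $v$, so that $w\notin L_*$. It suffices to bound the probability that $v$ is not elected. Let $Y_t=1$ if round $t$ produces a vote for $v$, let $Y_t=-1$ if it produces a vote for another key, and let $Y_t=0$ otherwise. These variables are independent. Put $Y=\sum_tY_t$.

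During the first loop, let $\Phi$ be the value of the counter if the candidate is $v$, and its negative otherwise. Initially $\Phi=0$. A vote for $v$ raises $\Phi$ by one, and any other vote lowers it by at most one. At the end of the loop, $\Phi\ge Y$. Thus $Y>0$ implies that $v$ is elected and $w$ is rejected.

By Lemma 5, at most one value of $\theta_t$ produces a vote in round $t$. If $v$ wins that round, then
$$\mathbb E[2^{-Y_t}]=1-\frac1{2m}.$$
In every other round, $\mathbb E[2^{-Y_t}]\le1+1/m$. Since $v$ wins at least $3N/4$ rounds, Markov's inequality gives
$$\Pr[Y\le0]\le\mathbb E[2^{-Y}]\le\exp\left(-\frac{3N}{8m}+\frac N{4m}\right)=\exp(-b).\qquad∎$$

### 3.5. The teacher's strategy

*Proof of Theorem 3.* Choose the largest $h$ for which $b=2^h$ satisfies $b^{28}\le n$. Then $b>n^{1/28}/2$. For sufficiently large $n$, every $\mathcal A_\theta$ has at most $n$ states by Lemma 10, and
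$$2\ell+1\le n,\qquad M\le2^{c/10},\qquad (2M+1)\exp(-b)\le\frac1M .\tag{1}$$

For each CFG $G$ with $|G|\le M$, fix a shortest string $w(G)$ in $L(G)\triangle L_*$. By Lemma 9, it exists and has length at most $2\ell+1$. It does not depend on $\theta$.

The teacher for $L_\theta$ answers membership queries truthfully. Given a conjecture $G$, it returns $w(G)$ if that string is defined and is a counterexample for $L_\theta$. Otherwise it returns any shortest counterexample, or confirms $G$ if there is none. The languages $L_\theta$ and $L_*$ agree on all strings shorter than $2\ell+1$. Hence $w(G)$, when returned, is also a shortest counterexample for $L_\theta$. This proves the first assertion.

Fix the learner's random choices. Consider an imaginary run in which membership queries are answered according to $L_*$ and each conjecture $G$ receives $w(G)$. Let $W$ consist of the strings in its membership queries, together with $w(G)$ for every grammar $G$ conjectured or output. Then $|W|\le M+1$, and $W$ does not depend on $\theta$.

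Suppose that $L_\theta$ and $L_*$ agree on $W$. By induction on the number of queries, the run with the teacher for $L_\theta$ is identical to the imaginary run. Every conjecture is then refuted by a string of length at most $n$. The output grammar $G$ is incorrect too, since it disagrees with $L_\theta$ on $w(G)$.

By Lemma 11 and (1), the supposition fails with probability at most $(M+1)\exp(-b)\le1/M$ over $\theta$. This holds for every fixing of the learner's random choices. By averaging, there is one $\theta$ for which it fails with probability at most $1/M$ over those choices. Take $\mathcal A=\mathcal A_\theta$. ∎

*Proof of Corollary 4.* Suppose that such an algorithm exists. Stop it after $\lfloor M\rfloor$ steps, and let it output a fixed small grammar if it has not finished. Writing a query or a grammar takes at least as many steps as its size, so this learner is $M$-bounded.

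Apply Theorem 3. By Proposition 1, the target has a real-time DPDA of size $O(n)$. With probability at least $1-1/M$, the original algorithm either outputs an incorrect grammar or runs for $\lfloor M\rfloor$ steps while $\lambda\le n$. For large $n$, the second outcome exceeds the allowed time $2^{O(n^\gamma)}$. The algorithm therefore succeeds with probability at most $1/M<1/2$. ∎

## 4. A more powerful teacher

We now add two types of queries, both answered by *yes* or *no*.² A *prefix query* asks whether a given string is a prefix of some member of the target $L$. A *derivatives equivalence query* (Yokomori, 1988) presents two pairs $(u,w)$ and $(u',w')$, and asks whether the derivatives of $L$ by these pairs coincide.

THEOREM 12. Let $n$ be sufficiently large, and let $M=2^{n^{1/30}}$. Consider any $M$-bounded learner using membership, extended equivalence, prefix and derivatives equivalence queries. There are a real-time DPDA of size $O(n)$, over five input symbols and accepting by final state, and a teacher for its language, for which both assertions of Theorem 3 hold.

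We adjoin to every target a fixed language that makes the new queries uninformative. Let $\Gamma=\Sigma\cup\{\diamond,\star\}$, and let $E=E_1\cup E_2$, where
$$E_1=\{u\diamond u^R\diamond z\mid u\in\{0,1\}^*,\ z\in\Gamma^*\},$$
$$E_2=\{u\star w^R\star w\mid u,w\in\{0,1\}^*\}.$$

LEMMA 13. For each membership, prefix or derivatives equivalence query, there is a set $Z$ of at most two strings with the following property. For $L\subseteq\mathrm{PAL}$, the answer to the query about $L\cup E$ is determined by $L\cap Z$.

*Proof.* The claim is immediate for membership queries.

Call a pair $(u,w)$ *binary* if $u,w\in\{0,1\}^*$. If the pair is not binary, then at most one string $x$ satisfies $uxw\in\mathrm{PAL}$. Indeed, an occurrence of $\diamond$ or $\star$ excludes every $x$, while an occurrence of $\#$ in $u$ or $w$ exposes one whole half of the palindrome. The derivative of $L\cup E$ by such a pair is thus determined by at most one membership value of $L$. This settles derivatives equivalence queries in which neither pair is binary.

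It also settles a prefix query for a non-binary string $u$, which asks whether the derivative by $(u,\epsilon)$ is non-empty. A binary string is always a prefix of a member of $E_1$.

It remains to compare a binary pair $(u,w)$ with an arbitrary pair $(u',w')$. We show that their derivatives are equal only when the pairs are equal, so that the answer is independent of $L$. Put
$$x_1=\diamond\, u^R\diamond,\qquad x_2=\star\, w^R\star,\qquad x_3=\star\,\diamond .$$
The derivative by $(u,w)$ contains $x_1$ and $x_2$, but not $x_3$. No member of $L$ contains $\diamond$ or $\star$, so equality of the derivatives implies
$$u'x_1w'\in E,\qquad u'x_2w'\in E,\qquad u'x_3w'\notin E .$$

Suppose that $u'$ is not binary, and consider its first symbol that is not a bit.

- If it is $\#$, then no extension of $u'$ lies in $E$.
- If it is $\star$, then $u'x_1w'$ must lie in $E_2$. This is impossible, since it contains $\diamond$.
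- If it is $\diamond$, write $u'=y\diamond y'$ with $y$ binary. Then $u'x_2w'\in E_1$. Since $x_2$ begins with $\star$, the string $y^R\diamond$ must be a prefix of $y'$. But then $u'x_3w'\in E_1$ as well.

Each case is contradictory, so $u'$ is binary. Now $u'x_1w'\in E$ forces $u'=u$, and $u'x_2w'\in E$ forces $w'=w$. ∎

*Proof of Theorem 12.* Choose $h$ as before, and use the targets $L_\theta\cup E$. A real-time DPDA for such a language pushes bits until it meets another symbol. On $\#$, it continues as in Proposition 1, entering a final state on success. On $\diamond$, it compares the following bits with its stack, requires a second $\diamond$, and accepts every continuation. On $\star$, it begins a new palindrome comparison on top of its stack. The last two cases need only a constant number of additional states and stack symbols.

Repeat the proof of Theorem 3 with the decoy $L_*\cup E$. Since $E\cap\Sigma^*=\emptyset$, Lemma 9 still supplies a string $w(G)$ of length at most $2\ell+1$. In the imaginary run, answer the new queries according to the decoy, and put the corresponding sets $Z$ of Lemma 13 into $W$. Then $|W|\le2M+1$. Agreement of $L_\theta$ with $L_*$ on $W$ again makes the real and imaginary runs identical. Lemma 11 and (1) complete the proof. ∎

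## 5. Conclusion

Polynomial-time learning from membership and extended equivalence queries does not extend from simple deterministic languages to deterministic languages. The obstacle is a lack of information, so additional computation does not help. The targets of Theorem 3 have linear grammars of size $O(n^2)$. Angluin's (1987a) algorithm learns these in polynomial time when it is given the nonterminals and may ask what they derive. Having to invent the nonterminals can therefore cost an exponential factor.

We have not optimized the exponent $1/30$, but the form of the bound is right for the languages $\mathrm{PAL}\cap L(\mathcal A)$. The set $\{r\mid r\#r^R\in L(\mathcal A)\}$ has a DFA with at most $n2^n$ states. It stores the state that $\mathcal A$ reaches on $r$ and the set of states from which $\mathcal A$ accepts $r^R$. As in Takada (1988), one can learn this DFA by the algorithm of Angluin (1987b) and submit each conjecture as a linear grammar. The time is polynomial in $2^n$ and the length of the longest counterexample. Thus the cost of learning this class with grammars as conjectures grows as $2^{n^{\Theta(1)}}$.

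Our results concern learners that conjecture context-free grammars or push-down automata. They do not show that deterministic languages are hard to predict by arbitrary programs. Indeed, the grammar of Proposition 1 gives an unambiguous automaton with $O(n^2)$ states for the first halves of the target strings. These particular targets can therefore be learned in polynomial time when multiplicity automata for the first halves are allowed as conjectures (Beimel, Bergadano, Bshouty, Kushilevitz & Varricchio, 2000). We leave open whether some efficiently evaluable class of conjectures suffices for all DPDAs.

## Notes

1. Without this convention, a learner could work for exponential time and then justify that time by provoking one very long counterexample.
2. Unlabeled derivation trees, as used by Sakakibara (1990), do not help either. In the grammar of Proposition 1, the shape of the tree of $r\#r^R$ does not depend on the target, so it reveals nothing beyond membership. This is consistent with Sakakibara's theorem, whose bound is in terms of a deterministic tree automaton for the unlabeled trees.

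## References

Angluin, D. (1987a). *Learning k-bounded context-free grammars* (Technical Report YALEU/DCS/RR-557). Yale University, Department of Computer Science.

Angluin, D. (1987b). Learning regular sets from queries and counterexamples. *Information and Computation, 75*, 87–106.

Angluin, D. (1990). Negative results for equivalence queries. *Machine Learning, 5*, 121–150.

Angluin, D. & Kharitonov, M. (1995). When won't membership queries help? *Journal of Computer and System Sciences, 50*, 336–355.

Balodis, K., Ben-David, S., Göös, M., Jain, S. & Kothari, R. (2021). Unambiguous DNFs and Alon–Saks–Seymour. *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*.

Beimel, A., Bergadano, F., Bshouty, N.H., Kushilevitz, E. & Varricchio, S. (2000). Learning functions represented as multiplicity automata. *Journal of the ACM, 47*, 506–530.

Boyer, R.S. & Moore, J S. (1991). MJRTY: A fast majority vote algorithm. In *Automated Reasoning: Essays in Honor of Woody Bledsoe* (pp. 105–117). Kluwer.

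Carter, J.L. & Wegman, M.N. (1979). Universal classes of hash functions. *Journal of Computer and System Sciences, 18*, 143–154.

Göös, M., Kiefer, S. & Yuan, W. (2022). Lower bounds for unambiguous automata via communication complexity. *Proceedings of the 49th International Colloquium on Automata, Languages, and Programming*. arXiv:2109.09155.

Hegedűs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *Proceedings of the Eighth Conference on Computational Learning Theory* (pp. 108–117).

Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V. & Wilkins, D. (1996). How many queries are needed to learn? *Journal of the ACM, 43*, 840–862.

Horváth, S., Karhumäki, J. & Kleijn, J. (1987). Results concerning palindromicity. *Journal of Information Processing and Cybernetics, 23*, 441–451.

Ishizaka, H. (1990). Polynomial time learnability of simple deterministic languages. *Machine Learning, 5*, 151–164.

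Mathew, P., Penelle, V. & Sreejith, A.V. (2025). Learning deterministic one-counter automata in polynomial time. arXiv:2503.04525.

Raskin, M. (2018). A superpolynomial lower bound for the size of non-deterministic complement of an unambiguous automaton. *Proceedings of the 45th International Colloquium on Automata, Languages, and Programming*.

Sakakibara, Y. (1990). Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science, 76*, 223–242.

Tajima, Y., Tomita, E. & Wakatsuki, M. (2000). Polynomial time learnability of simple deterministic languages from MAT and a representative sample. *IEICE Transactions on Information and Systems, E83-D*, 757–765.

Takada, Y. (1988). Grammatical inference for even linear languages based on control sets. *Information Processing Letters, 28*, 193–199.

Yokomori, T. (1988). Learning simple languages in polynomial time. *Proceedings of SIG-FAI* (pp. 21–30). Japanese Society for Artificial Intelligence.
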